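\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumitem,tikz}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{dfnz}[teo]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[teo]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hm}{\mathcal{H}^1}
\newcommand{\sg}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ud}{u^\dagger}
\DeclareMathOperator{\TGC}{TGC}
\DeclareMathOperator{\BV}{BV}
\DeclareMathOperator{\BD}{BD}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\prox}{prox}
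\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Id}{Id}

\begin{document}

\title{The width of regularization graphs --- Minimax recovery of cartoon images without frames, and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how large a translation invariant regularization graph has to be in order to recover piecewise smooth images optimally under Gaussian noise of level at most $\eps$. The decisive quantity is its \emph{width}, the number of scalar channels that enter the node functionals. If the edges of the image are $C^2$ curves that stay apart or cross transversally, width ten suffices: a convex, local and isotropic extension of total generalized variation (TGV) attains the minimax mean squared error $\eps^{4/3}$, without a logarithmic factor. For TGV itself the error is at least of order $\eps^{12/11}$. Applied to backprojected Radon data, the new functional gives the rate $\eps^{4/5}$. For overlays of two such images the answer changes. Up to logarithms, the least error of any one-homogeneous graph of width $n$ is then $\max\{\eps n^{-1/2},\eps^{4/3}\}$, where height, operators, potentials and weights are all free. Hence about $\eps^{-2/3}$ channels are necessary and sufficient.
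\vskip .3truecm \noindent Key words: Regularization graph, cartoon image, minimax rate, total generalized variation, varifold.
\vskip.1truecm \noindent 2020 Mathematics Subject Classification: 65J20, 62G05, 49Q20, 94A08.
\end{abstract}

\section{Introduction}

Many regularizers in imaging are assembled from a few linear operators and convex integral functionals. Total variation (TV) \cite{ROF} and total generalized variation (TGV) \cite{BKP} are the best known instances. Bredies, Carioni and Holler \cite{BCH} formalized such constructions as \emph{regularization graphs}, proved that each of them yields a well-posed method, and proposed to select a graph by bilevel optimization. Their example for this selection decides whether a shearlet branch is attached to TGV. That theory does not say how accurate the best graph can be, nor whether a branch with an unbounded number of directional filters is ever needed.

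The standard benchmark for such questions is the class of \emph{cartoon images}, which are $C^2$ away from $C^2$ curves. In white noise of level $\eps$, the optimal mean squared error has the order $\eps^{4/3}$, whereas the guarantee for TV on functions of bounded variation has the order $\eps$, up to logarithms. The gain comes from averaging along an edge over rectangles of size $\eps^{2/3}\times\eps^{4/3}$. Curvelets and shearlets provide these rectangles in about $\eps^{-2/3}$ orientations, and one may expect that no fixed, finite collection of differential operators can replace them.

We show that this expectation is wrong for cartoon images, and that it becomes right once two of them are overlaid. The positive result concerns the functional
\begin{equation}\label{eq:tgc}
\begin{aligned}
\TGC_a(u)=\min_{w,\mu,\sigma}\ &\int \mathrm{d}\tr\sigma+a\|\dv\sigma\|_\M+a\|\sg w\|_\M\\
\text{s.t. }\ &Du=\mu+w,\qquad
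\begin{pmatrix}\tr\sigma&(\mu^\perp)^T\\ \mu^\perp&\sigma\end{pmatrix}\succeq0,
\end{aligned}
\end{equation}
which we call \emph{total generalized curvature}. Here $\sg$ is the symmetrized gradient, $\sigma$ is a measure with values in the symmetric $2\times2$ matrices, and $\perp$ is the rotation by a right angle. The graph of $\TGC_a$ has five nodes, see Figure \ref{fig:graph}. Along a jump of unit height with tangent $\tau$, one can take $\sigma=\tau\otimes\tau\,\Hm$, and $\dv\sigma$ is then the curvature vector. If the term $\|\dv\sigma\|_\M$ is deleted, \eqref{eq:tgc} is second order TGV.

\begin{figure}[t]
\centering
\begin{tikzpicture}[nd/.style={circle,draw,minimum size=11mm,inner sep=0pt,font=\scriptsize},lb/.style={font=\scriptsize,sloped},>=stealth]
\node[nd] (1) at (0,0) {$\mathcal I_{\{0\}}$};
\node[nd] (2) at (2.6,0) {$\mathcal I_{\{0\}}$};
\node[nd] (3) at (7,0.9) {$\|\cdot\|_\M$};
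\node[nd] (4) at (7,-0.9) {$\Psi_4$};
\node[nd] (5) at (11,-0.9) {$\|\cdot\|_\M$};
\draw[->] (1)--node[lb,above]{$Du$}node[lb,below]{$u$}(2);
\draw[->] (2)--node[lb,above,pos=.65]{$\sg w$}node[lb,below,pos=.65]{$a^{-1}w$}(3);
\draw[->] (2)--node[lb,above,pos=.65]{$(\mu,\sigma,\dv\sigma)$}node[lb,below,pos=.65]{$\mu$}(4);
\draw[->] (4)--node[lb,above]{$\kappa$}node[lb,below]{$a^{-1}(0,0,\kappa)$}(5);
\end{tikzpicture}
\caption{The graph of $\TGC_a$. Forward operators are shown above the edges, weighted backward operators below. See Section \ref{sec:examples}.}\label{fig:graph}
\end{figure}

The negative result concerns all translation invariant graphs with a given number $n$ of penalized scalar channels. With $\F$ the cartoon images and $\F^2$ the overlays of two of them, we obtain the following orders for the worst-case mean squared error.
\begin{center}
\begin{tabular}{llll}
Regularizer&Images&Error&\\ \hline
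$\TGC$, of width $10$&$\F$&$\eps^{4/3}$, which is minimax&Thm.~\ref{thm:main}\\
second order TGV, any weights&$\F$&at least $\eps^{12/11}$&Thm.~\ref{thm:tgv}\\
best one-homogeneous, width $n$&$\F^2$&$\max\{\eps n^{-1/2},\eps^{4/3}\}$ up to logs&Thms.~\ref{thm:lower}, \ref{thm:upper}\\
any even potential, width $n$&$\F^2$&at least $\eps n^{-3/2}$ up to logs&Thm.~\ref{thm:lower}
\end{tabular}
\end{center}
As is usual for inverse problems, $\eps$ is an upper bound for the noise: the worst case is also taken over all Gaussian noises whose covariance is dominated by that of white noise. The upper bounds thus include white noise, while the lower bounds make use of the larger family.

\medskip
\noindent\textbf{Contribution of the paper in relation to the state of the art.}
The minimax theory of images with smooth edges goes back to \cite{KT}. Rates that are optimal up to logarithms are known for adaptive partitions such as wedgelets \cite{Don}, and they follow for thresholding from the sparsity of curvelet and shearlet expansions \cite{CD04,GL}. Radon data are treated in \cite{CD02}. All these methods use a number of orientations that grows as $\eps\to0$. For TV, optimality up to logarithms is known on classes of bounded variation \cite{HR,AM}. Faster rates were proved for anisotropic TV and images that are constant on axis-parallel rectangles \cite{CG,Zh}. We know of no published result in which a convex regularizer of bounded width attains the cartoon exponent, and of no lower bound in terms of the width.

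Convex curvature penalties were introduced in \cite{BPW13,BPW15} and reformulated in \cite{CP}. They lift $Du$ to a measure on positions and orientations, which amounts to a continuum of channels. The pair $(\mu,\sigma)$ in \eqref{eq:tgc} retains only the first two angular moments of such a lifting, and $\dv\sigma$ is, up to sign, its first variation as a varifold \cite{All}.

Several ideas in the proofs have precursors. Lemma \ref{lem:tilt} is a variant of Allard's tilt-excess inequality \cite{All}. The localization of the gradient by a calibration is familiar from \cite{BO,CDPP}, and the different roles of normal and tangential variation near a straight edge are exploited in \cite{CG,Zh}. Theorem \ref{thm:lower} uses a form of the fact that an $n$-dimensional normed space has type $2$ constant at most $\sqrt n$, see \cite{LT} for this notion. The filters in Theorem \ref{thm:upper} are curvelet filters \cite{CD04} with a modified number of directions.

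\medskip
\noindent\textbf{Organization of the paper.}
Section \ref{sec:notation} defines the image classes, the risk and the width. Section \ref{sec:analytic} contains two deterministic estimates for $\TGC$. They lead in Section \ref{sec:rates} to the optimal rate for denoising and to rates for linear inverse problems. Section \ref{sec:tgv} shows that the curvature branch cannot be omitted, and Section \ref{sec:width} treats overlays. Some standard tools are collected in the Appendix.

\section{Notation and assumptions}\label{sec:notation}

We work with real functions on $\T=\R^2/\Z^2$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\T)$, and $\|\cdot\|_\M$ is the Radon norm based on the Euclidean or Frobenius norm. Fourier coefficients are written $\hat u(\xi)$, and $\|u\|_{H^{-t}}^2=\sum_\xi\max\{1,|\xi|\}^{-2t}|\hat u(\xi)|^2$. For the spaces $\BV$ and $\BD$ see \cite{AFP,Tem}.

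We fix a number $A$ that exceeds a suitable absolute constant. Unless stated otherwise, the constants $c,C>0$ depend only on $A$, and $\eps$ is sufficiently small in terms of $A$. Throughout,
\[
h=\eps^{4/3},\qquad L=\log(1/\eps).
\]

\begin{dfnz}[Cartoon images and overlays]
A function $\ud$ belongs to $\F$ if there are open sets $E_1,\dots,E_J\subset\T$, $J\le A$, with boundaries $\Gamma_j$ and signed distance functions $b_j$, positive in $E_j$, such that:
\begin{enumerate}[label=(C\arabic*)]
\item\label{c1} $b_j$ is $C^2$ on $\{|b_j|<1/A\}$, with $|\nabla^2b_j|\le A$ there.
\item\label{c2} For $i\ne j$, $|\det(\nabla b_i,\nabla b_j)|\ge1/A$ wherever $|b_i|,|b_j|<1/A$.
\item\label{c3} $\ud=\sum_{I\subset\{1,\dots,J\}}g_I\prod_{i\in I}\one_{E_i}$ with $\|g_I\|_{C^2}\le A$.
\end{enumerate}
The class of overlays is $\F^2=\{\frac12(u_1+u_2)\mid u_1,u_2\in\F\}\supset\F$.
\end{dfnz}

\begin{rem}\label{rem:class}
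The class $\F$ allows corners, junctions, and jumps that vary along an edge and change sign. Write $\nu_j=\nabla b_j$ and $\tau_j=\nu_j^\perp$. We will use the following facts.
\begin{itemize}
\item By \ref{c1}, $\Gamma_j$ consists of closed $C^2$ curves of total length at most $C$. In a disc of radius $c$ around any of its points, it is a graph over the tangent line with second derivative at most $C$. For $r\le1$, the set $\{|b_j|\le r\}$ is covered by $C/r$ discs of radius $r$.
\item By \ref{c2}, $b_i$ has slope at least $1/A$ along each arc of $\Gamma_j\cap\{|b_i|<1/A\}$. Each such arc has length at least $2/A$, so there are at most $C$ of them. Hence $\Gamma_i\cap\Gamma_j$ has at most $C$ points, and $\Hm(\Gamma_j\cap\{|b_i|\le r\})\le Cr$.
\item We have $D\ud=\mu^\dagger+w^\dagger$, where $w^\dagger=\sum_I\nabla g_I\prod_{i\in I}\one_{E_i}$ and
\[
\mu^\dagger=\sum_jq_j\nu_j\,\Hm|_{\Gamma_j},\qquad q_j=\sum_{I\ni j}g_I\prod_{i\in I\setminus\{j\}}\one_{E_i}.
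\]
The norms of $w^\dagger$ in $\BV(\T)$ and of $q_j$ in $\BV(\Gamma_j)$ are at most $C$.
\end{itemize}
\end{rem}

Let $V_h$ be the space of trigonometric polynomials with frequencies $|\xi|\le1/h$, and let $P$ be the orthogonal projection onto it. This truncation makes white noise square integrable, and it is harmless because
\begin{equation}\label{eq:trunc}
\|u-Pu\|^2\le C\sup_{|z|\le h}\|u(\cdot+z)-u\|^2\le Ch\|u\|_\infty\|Du\|_\M .
\end{equation}
An \emph{admissible noise} is a centered Gaussian vector $\eta$ in $V_h$ with covariance at most $\Id$. The main example is $\eta=PW$ with $W$ a white noise.

\begin{dfnz}[Risk]
Let $R:L^2(\T)\to[0,\infty]$ be convex and lower semicontinuous with $R(0)=0$, and let $\prox_R(f)$ be the minimizer of $\frac12\|u-f\|^2+R(u)$. We set
\[
\Risk_\eps(R,\F)=\sup_{\ud\in\F}\ \sup_{\eta\text{ admissible}}\E\|\prox_R(P\ud+\eps\eta)-\ud\|^2,
\]
and likewise for $\F^2$.
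\end{dfnz}

By the minimax bound recalled in Lemma \ref{lem:assouad}, this risk is always at least $ch$. The map $\prox_R$ is nonexpansive, and $u^*=\prox_R(f)$ satisfies
\begin{equation}\label{eq:vi}
\langle f-u^*,z-u^*\rangle\le R(z)-R(u^*)\quad\text{for all }z\in L^2(\T).
\end{equation}
If $R$ is positively one-homogeneous, this implies
\begin{equation}\label{eq:vihom}
\langle f-u^*,z\rangle\le R(z)\quad\text{for all }z,\qquad R(u^*)\le\langle f-u^*,f\rangle .
\end{equation}

\begin{rem}\label{rem:rare}
For $f=P\ud+\eps\eta$ we have $\|u^*\|\le\|f\|$ and $\E\|f\|^4\le Ch^{-4}$. By the Cauchy--Schwarz inequality, an event of probability at most $\eps^{10}$ contributes at most $Ch$ to the risk.
\end{rem}

A \emph{potential} is a convex, lower semicontinuous function $F:\R^n\to[0,\infty]$ with $F(0)=0$. Its integral functional is extended to measures $v\in\M(\T,\R^n)$ in the usual way:
\[
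\int F(v)=\sup\Big\{\int\varphi\cdot\mathrm dv-\int F^*(\varphi)\,\mathrm dx\ \Big|\ \varphi\in C(\T,\R^n)\Big\}.
\]

\begin{dfnz}[Width]\label{def:width}
A lower semicontinuous functional $R$ on $L^2(\T)$ has width at most $n$ if
\[
R(u)=\inf\Big\{\int F(v)\ \Big|\ (u,v)\in\mathcal V\Big\},
\]
where $F$ is a potential on $\R^n$ and $\mathcal V$ is a linear subspace of $L^2(\T)\times\M(\T,\R^n)$ that is invariant under convolution with trigonometric polynomials.
\end{dfnz}

\subsection{Examples}\label{sec:examples}

\noindent\textbf{Translation invariant graphs.}
A regularization graph \cite{BCH} is a rooted tree in which each edge $e$ carries a variable $w_e$, linear operators $\Theta_e,\Phi_e$ and a weight $\alpha_e$. At each node, a convex functional is evaluated at $\Theta_ew_e-\sum_{e'}\alpha_{e'}\Phi_{e'}w_{e'}$, where $e$ enters the node and the $e'$ leave it. At the root, $\Theta_ew_e$ is replaced by $u$. The graph functional is the infimum of the sum of these values.

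Suppose that all spaces consist of vector-valued distributions on $\T$, that convolution with trigonometric polynomials preserves them and commutes with all operators, and that each node functional is the indicator $\mathcal I_{\{0\}}$ or the integral of a potential. Collecting the arguments of the latter nodes in $v$ gives the form of Definition \ref{def:width}. The width counts only their scalar components. It is at most $2$ for TV, at most $5$ for second order TGV, and at most $n$ for $L^1$ analysis or synthesis priors with $n$ arbitrary convolution filters.

\medskip
\noindent\textbf{Total generalized curvature.}
Call a pair of measures $(\mu,\sigma)\in\M(\T,\R^2\times\Sym^2(\R^2))$ \emph{compatible} if the $3\times3$ matrix in \eqref{eq:tgc} is positive semidefinite on every Borel set. Then $m=\tr\sigma$ is a positive measure, and $\mu=p\,m$, $\sigma=\bar\sigma\,m$ with
\begin{equation}\label{eq:cone}
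\tr\bar\sigma=1,\qquad p^\perp\otimes p^\perp\preceq\bar\sigma,\qquad |p|\le1\qquad m\text{-almost everywhere}.
\end{equation}
In Figure \ref{fig:graph}, the variables $u,w$ range over $L^2$ and $\mu,\sigma,\kappa$ over spaces of measures. The forward operators map into measures and have their maximal domains. We set $\Psi_4(\mu,\sigma,\kappa)=m(\T)$ if $(\mu,\sigma)$ is compatible and $\kappa=0$, and $\Psi_4=\infty$ otherwise.

The functional $\Psi_4$ is convex and weak* lower semicontinuous, and it is coercive by \eqref{eq:cone}. The operator $(\mu,\sigma)\mapsto(\mu,\sigma,\dv\sigma)$ is weak* closed and bounded below. The operators $D$ and $\sg$ are weak* closed, have the constants as kernel and satisfy Poincar\'e inequalities. Hence hypotheses (H1)--(H8) of \cite{BCH} hold. By \cite[Theorem 4.3, Corollary 4.5]{BCH}, $\TGC_a$ is lower semicontinuous on $L^2(\T)$ and the minimum in \eqref{eq:tgc} is attained. It is one-homogeneous, and $v=(\mu,\sigma,\dv\sigma,\sg w)$ shows that its width is at most $10$.

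\section{Analytic properties of total generalized curvature}\label{sec:analytic}

This section shows that a competitor of nearly minimal energy has a gradient that lies close to the true edges and is almost normal to them. We fix $\ud\in\F$. A \emph{configuration} is a tuple $(u,w,\mu,\sigma)$ with $u\in\BV$, $w\in\BD$, $Du=\mu+w$, $(\mu,\sigma)$ compatible and $\dv\sigma$ a measure. For a configuration we write
\[
e=u-\ud,\qquad m=\tr\sigma,\qquad X=m(\T)-\|\mu^\dagger\|_\M .
\]
With $\sigma^\dagger=\sum_j|q_j|\tau_j\otimes\tau_j\,\Hm|_{\Gamma_j}$, the tuple $(\ud,w^\dagger,\mu^\dagger,\sigma^\dagger)$ is a configuration, and $\dv\sigma^\dagger$ is the sum of the arclength derivatives of the $|q_j|\tau_j$. Remark \ref{rem:class} therefore gives
\begin{equation}\label{eq:truth}
\TGC_a(\ud)\le\|\mu^\dagger\|_\M+Ca .
\end{equation}
We denote by
\[
Z_r=\bigcup_j\big\{|b_j|\le r\ \text{ and }\ |b_i|>8r\text{ for all }i\ne j\big\}
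\]
the $r$-neighborhood of the edges with the junctions removed.

\begin{lemma}[Localization of mass]\label{lem:mass}
For $0<r\le c$ we have $|\mu^\dagger|(\T\setminus Z_r)\le Cr$, and every configuration satisfies
\[
m(\T\setminus Z_r)\le X+Cr+Cr^{-1/2}\|e\|+\frac r2\|\sg w\|_\M .
\]
\end{lemma}

\begin{proof}
Let $C_0$ be a common Lipschitz constant of all partial sums of the $g_I$. Call $p\in\Gamma_j$ \emph{good} if $|q_j(p)|>C_0r$ and $|b_i(p)|>9r$ for all $i\ne j$. The set $G$ of good points lies in $Z_r$, and $|\mu^\dagger|(\T\setminus G)\le Cr$ by Remark \ref{rem:class}. This proves the first claim. Two good points at distance at most $r$ lie on the same $\Gamma_j$ and on the same side of every other $\Gamma_i$, so $q_j$ has the same sign at both.

Put $\delta=r/4$. Define $U_0=\operatorname{sign}(q_j(p))\,b_j$ on $B(p,\delta)$ for each good $p\in\Gamma_j$, and $U_0=0$ at distance at least $2\delta$ from $G$. This is consistent, and $|U_0|\le\delta$. Moreover, $U_0$ is $1$-Lipschitz. Indeed, if two points of these discs are less than $2\delta$ apart, the centers are at most $r$ apart and the same formula applies to both. Also, the discs have distance at least $\delta$ from the set where we put $U_0=0$.

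Extend $U_0$ to a $1$-Lipschitz function on $\T$, truncate it at $\pm\delta$, and convolve it with a standard mollifier of radius $\delta$. The result $U$ is supported in $Z_r$, and
\[
|U|\le r/4,\qquad|\nabla U|\le1,\qquad\|\Delta U\|\le Cr^{-1}|Z_r|^{1/2}\le Cr^{-1/2}.
\]
At good points, $\nabla U=\operatorname{sign}(q_j)\nu_j+O(r)$ by \ref{c1}. Thus $\int\nabla U\cdot\mathrm d\mu^\dagger\ge\|\mu^\dagger\|_\M-Cr$. Since $\mu=\mu^\dagger+De-(w-w^\dagger)$ and $|\mu|\le m$,
\[
m(Z_r)\ge\int\nabla U\cdot\mathrm d\mu=\int\nabla U\cdot\mathrm d\mu^\dagger-\langle\Delta U,e\rangle+\int U\,\mathrm d\dv(w-w^\dagger).
\]
The second claim follows, because $|\dv w|\le2|\sg w|$.
\end{proof}

The next lemma is the only estimate that uses the curvature branch.

\begin{lemma}[Alignment]\label{lem:tilt}
For $0<r\le c$, every configuration and every Borel set $B\subset\{|b_j|\le r\}$,
\[
\big(|\tau_j\cdot\mu|(B)\big)^2\le Cr\,m(B)\,\big(m(\T)+\|\dv\sigma\|_\M\big).
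\]
\end{lemma}

\begin{proof}
Let $\chi\ge0$ be smooth, equal to $1$ on $[-\frac1{4A},\frac1{4A}]$ and supported in $[-\frac1{2A},\frac1{2A}]$. The field $\psi=\chi(b_j)\arctan(b_j/r)\nu_j$ is $C^1$ and bounded by $C$, and
\[
\nabla\psi=\frac{\chi(b_j)}{r(1+b_j^2/r^2)}\,\nu_j\otimes\nu_j+O(1).
\]
By \eqref{eq:cone}, $\nu_j^T\bar\sigma\nu_j\ge(\tau_j\cdot p)^2$. Hence $\int\nabla\psi:\mathrm d\sigma=-\int\psi\cdot\mathrm d\dv\sigma$ yields
\[
\frac1{2r}\int_{\{|b_j|\le r\}}(\tau_j\cdot p)^2\,\mathrm dm\le C\big(m(\T)+\|\dv\sigma\|_\M\big).
\]
The Cauchy--Schwarz inequality on $B$ finishes the proof.
\end{proof}

From now on we choose $a=h^{1/3}$ and measure the size of a configuration by
\[
T=1+\frac{\|e\|}{\sqrt h}+\frac{\max\{X,0\}}a+\|\sg w\|_\M+\|\dv\sigma\|_\M .
\]

\begin{cor}\label{cor:apriori}
Every configuration satisfies $m(\T)\le CT$ and
\[
m(\T\setminus Z_r)\le CT\sqrt{h/r}\quad(0<r\le a),\qquad
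\int_{\{|b_j|\le r\}}|w-w^\dagger|\,\mathrm dx\le CTr\quad(0<r\le c).
\]
\end{cor}

\begin{proof}
The first bound is immediate. The second follows from Lemma \ref{lem:mass}, as $r\le a\le\sqrt{h/r}$. Since $\int w\,\mathrm dx=-\mu(\T)$, the Poincar\'e inequality in $\BD$ gives $\|w\|_{L^1}\le CT$, and Lemma \ref{lem:bd} gives the third bound.
\end{proof}

\section{Optimal regularization with bounded width}\label{sec:rates}

\subsection{Denoising}

We first bound the amount of noise that a configuration can fit. At distance $r$ from an edge, the preceding estimates single out cells of thickness $r$ and length $(hr)^{1/4}$. For $r=h$ these are the parabolic cells of curvelets. They appear only in the proof.

\begin{prop}\label{prop:noise}
For $\ud\in\F$ and every admissible noise $\eta$,
\[
\E\sup\frac{\langle\eta,e\rangle}{T}\le Ch^{1/4},
\]
where the supremum is over all configurations.
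\end{prop}

\begin{proof}
We expand $e$ in a system of functions that depends only on $\ud$ and $h$.

\smallskip\noindent\emph{Step 1: Squares.}
Let $s\in(\frac12h^{1/4},h^{1/4}]$ and $a'\in(\frac a2,a]$ be powers of two. For a dyadic square $Q$, let $\mathcal W_Q$ be the nine-dimensional space of functions that vanish outside $Q$, are affine on each of its four children, and are orthogonal to the affine functions on $Q$. Then $L^2(\T)$ is the orthogonal sum of the piecewise affine functions on the grid of mesh $s$ and of all $\mathcal W_Q$ with side at most $s$.

An \emph{edge square} is a dyadic square of side $a'$ that meets $Z_a$. There are at most $C/a$ of them. A \emph{far square} is a dyadic square of side at most $s$ that is disjoint from $Z_a$ and not contained in an edge square. With $e_Q$ the projection of $e$ onto $\mathcal W_Q$,
\begin{equation}\label{eq:split}
e=e_0+\sum_{Q\text{ far}}e_Q+\sum_{Q\text{ edge}}\one_Qe,\qquad e_0\in Y_0 .
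\end{equation}
Here $Y_0$ is spanned by the piecewise affine functions of mesh $s$, the $\mathcal W_Q$ with side in $(a',s]$ and $Q\cap Z_a\ne\emptyset$, and the affine functions on edge squares. Thus $\dim Y_0\le C(s^{-2}+a^{-1})\le Ch^{-1/2}$.

The Poincar\'e inequality for TGV \cite{BH}, rescaled to a square $Q$ of side $r$, states that the $L^2(Q)$ distance of $e$ from the affine functions is at most $C(|De-\tilde w|(Q)+r|\sg\tilde w|(Q))$ for every $\tilde w\in\BD$. Take $\tilde w=w-w^\dagger$. Lemma \ref{lem:mass} and Corollary \ref{cor:apriori} give $|\mu-\mu^\dagger|(\T\setminus Z_a)\le CTa$, so
\begin{equation}\label{eq:far}
\sum_{Q\text{ far, of side }r}\|e_Q\|\le CT(a+r).
\end{equation}

\smallskip\noindent\emph{Step 2: Layers.}
Each edge square $Q$ contains a point with $|b_j|\le a$ for one $j$ and $|b_i|>8a$ for all $i\ne j$. Center orthonormal coordinates at the nearest point of $\Gamma_j$, so that $\Gamma_j$ is locally the graph $x_2=\varphi(x_1)$ with $\varphi(0)=\varphi'(0)=0$. Set $y=x_2-\varphi(x_1)$. The change of variables $x\mapsto(x_1,y)$ preserves area. The box $\{|x_1|<3a,\ |y|<4a\}$ contains $Q$, and on it $|y|/2\le|b_j|\le|y|$ and $|b_i|>a$ for $i\ne j$. The boxes of different edge squares have bounded overlap.

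Let $r$ run through $2a,a,a/2,\dots,r_*$, where $r_*\in[2h,4h)$. The \emph{$r$-layers} of a box are its two parts with $r<\pm y<2r$. The central part $|y|<r_*$ counts as a further $r_*$-layer. Put
\[
\ell_r=(hr)^{1/4},\qquad\text{so that}\qquad r/2\le\ell_r\le2a,\qquad\sqrt{h/r}=\ell_r^2/r .
\]
Let $D_1$ and $D_y$ be the derivatives in the coordinates $(x_1,y)$. Summing over the $r$-layers $S$ of all boxes, we claim that
\begin{equation}\label{eq:layers}
\sum_S\big(r\,|D_ye|(S)+\ell_r\,|D_1e|(S)\big)\le CT\ell_r^2 .
\end{equation}
We use $De=\mu-\mu^\dagger+(w-w^\dagger)$. By Corollary \ref{cor:apriori}, the last term contributes at most $CTr(r+\ell_r)\le CT\ell_r^2$. A noncentral $r$-layer is disjoint from $Z_{r/2}$ and from all $\Gamma_i$, while $\sqrt{h/r_*}\ge1/2$ for the central layers. So Corollary \ref{cor:apriori} also gives
\[
\sum_S(m+|\mu^\dagger|)(S)\le CT\ell_r^2/r,
\]
which settles the term with $D_y=D_{x_2}$. Next, $D_1$ is the derivative along $\mathbf t=(1,\varphi'(x_1))$. This vector is tangent to $\Gamma_j$ at $y=0$, so $\mathbf t\cdot\mu^\dagger=0$ and $|\mathbf t\cdot\nu_j|\le C|y|$. Hence $|\mathbf t\cdot\mu|\le C|\tau_j\cdot\mu|+Cr\,m$ on $S$. Lemma \ref{lem:tilt}, applied for each $j$ to the union of its $r$-layers, gives
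\[
\sum_S|\mathbf t\cdot\mu|(S)\le CT\sqrt{r\cdot\ell_r^2/r}+CTr\le CT\ell_r .
\]
This proves \eqref{eq:layers}.

\smallskip\noindent\emph{Step 3: Cells.}
Cut each $r$-layer into $\lceil6a/\ell_r\rceil$ equal \emph{cells}. In the coordinates $(x_1,y)$, these are rectangles with sides comparable to $\ell_r$ and $r$. All boxes together contain at most $C/\ell_r$ of them. Expand $e$ on each cell in the orthonormal two-dimensional Haar basis. A Haar function $\mathrm H$ of generation $k\ge0$ has mean zero and modulus $|B|^{-1/2}$ on a subrectangle $B$, whose sides are $2^{-k}$ times those of the cell. By the Poincar\'e inequality on $B$,
\[
|\langle e,\mathrm H\rangle|\le C(r\ell_r)^{-1/2}\big(r|D_ye|(B)+\ell_r|D_1e|(B)\big).
\]
Let $\mathbf c_{r,k}$ be the vector of all coefficients with given $r$ and $k$. It has at most $C4^k/\ell_r$ entries. From \eqref{eq:layers} and Bessel's inequality,
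\begin{equation}\label{eq:haar}
|\mathbf c_{r,k}|_1\le CT\sqrt{h/\ell_r},\qquad|\mathbf c_{r,k}|_2\le C\|e\|\le CT\sqrt h .
\end{equation}
Multiplying by $\one_Q$, we obtain an expansion of $\one_Qe$ in the functions $\one_Q\mathrm H$ and in the products of $\one_Q$ with indicators of cells. Add these products to $Y_0$ and call the resulting space $Y_1$. Since $\sum_r1/\ell_r\le Ch^{-1/2}$, we still have $\dim Y_1\le Ch^{-1/2}$.

\smallskip\noindent\emph{Step 4: Summation.}
Write $\eta=\eta_0+\eta_1$, where $\eta_0$ is the conditional expectation of $\eta$ given all $\langle\eta,z\rangle$, $z\in Y_1$. Both parts are admissible noises. The covariance of $\eta_0$ has rank at most $\dim Y_1$, so
\[
\E\sup\langle\eta_0,e\rangle/T\le\sqrt h\,\E\|\eta_0\|\le Ch^{1/4}.
\]
The part $\eta_1$ is almost surely orthogonal to $Y_1$. It therefore sees only the far squares in \eqref{eq:split} and the functions $\one_Q\mathrm H$. We apply Lemma \ref{lem:gauss} to each scale separately.

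For the far squares of side $r\le s$, choose orthonormal bases of the $\mathcal W_Q$. These are at most $9r^{-2}$ functions. By Lemma \ref{lem:thin}, their inner products with $\eta_1$ have standard deviation at most $C\min\{1,(r/h)^{1/4}\}$. By \eqref{eq:far} we may take $R_1=C(a+r)$ and $R_2=\sqrt h$. We choose $\vartheta^2=8\log(s/r)$, so that $R_2r^{-1}\exp(-\vartheta^2/4)\le Cr$. The far squares thus contribute at most
\[
C\sum_{r\le s\text{ dyadic}}\min\{1,(r/h)^{1/4}\}\,(a+r)\sqrt{1+\log(s/r)}\le C(aL^{3/2}+s)\le Ch^{1/4}.
\]
For the functions $\one_Q\mathrm H$ with given $r$ and $k$, Lemma \ref{lem:thin} bounds the standard deviations by $C(2^{-k}r/h)^{1/16}$. We use \eqref{eq:haar} and $\vartheta=2\sqrt k$. As $\sqrt{h/\ell_r}=h^{1/4}(h/r)^{1/8}$, these functions contribute at most
\[
Ch^{1/4}\sum_{r\ge r_*}(h/r)^{1/16}\sum_{k\ge0}2^{-k/16}\sqrt{k+1}\le Ch^{1/4}.\qedhere
\]
\end{proof}

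\begin{teo}[Minimax optimality]\label{thm:main}
There is $\Lambda_0\ge1$, depending only on $A$, such that for $\Lambda\ge\Lambda_0$, $a=\eps^{4/9}$ and $\beta=\Lambda\eps^{8/9}$,
\[
\Risk_\eps(\beta\TGC_a,\F)\le C\Lambda^2\eps^{4/3}.
\]
Every estimator based on $\ud+\eps W$ has worst-case mean squared error at least $c\,\eps^{4/3}$ on $\F$.
\end{teo}

\begin{proof}
The second statement is Lemma \ref{lem:assouad}. For the first, note that $a=h^{1/3}$, $\beta a=\Lambda h$ and $\eps h^{1/4}=h$. The variables $\langle\eta,e\rangle/T$ have variance at most $h$. By Gaussian concentration \cite{LT}, their supremum exceeds its mean by $h^{1/4}$ with probability at most $\exp(-h^{-1/2}/2)$. By Remark \ref{rem:rare} we may discard this event. For $f=P\ud+\eps\eta$, Proposition \ref{prop:noise} and \eqref{eq:trunc} then give
\[
\langle f-\ud,e\rangle\le C_1hT\qquad\text{for all configurations.}
\]
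Take $u=\prox_{\beta\TGC_a}(f)$ with optimal $w,\mu,\sigma$, and put $N=\|e\|/\sqrt h$. We compare the energies of $u$ and $\ud$, use \eqref{eq:truth}, and divide by $h$:
\[
\tfrac12N^2+\Lambda\Big(\frac Xa+\|\sg w\|_\M+\|\dv\sigma\|_\M\Big)\le C_1T+C\Lambda .
\]
Lemma \ref{lem:mass} with $r=a$ shows that $-X/a\le C(1+N)+\frac12\|\sg w\|_\M$. The bracket is therefore at least $\frac12T-C(1+N)$. For $\Lambda\ge\max\{1,2C_1\}$ we conclude that $N^2\le C\Lambda(1+N)$, and hence $\|e\|^2\le C\Lambda^2h$.
\end{proof}

\subsection{Linear inverse problems}

Since Theorem \ref{thm:main} allows correlated noise, it carries over to ill-posed problems after a linear preconditioning of the data. Only a stability estimate is required of the forward operator.

\begin{cor}\label{cor:inverse}
Let $X_0\subset L^2(\T)$ be a subspace, $Y$ a Hilbert space and $K:X_0\to Y$ linear, with $\|u\|_{H^{-t}}\le\|Ku\|_Y$ for some $t\ge0$. Let $g=K\ud+\delta W$, where $\ud\in\F\cap X_0$, $W$ is a white noise on $Y$ and $\delta$ is small. Set $\eps=\delta^{3/(3+4t)}$. Then there is a linear map $B:Y\to V_h$ with $BK=P$ on $X_0$ and $\|B\|\le h^{-t}$. With the parameters of Theorem \ref{thm:main}, the minimizer $u^*$ of $\frac12\|u-Bg\|^2+\beta\TGC_a(u)$ satisfies
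\[
\E\|u^*-\ud\|^2\le C\Lambda^2\delta^{4/(3+4t)}.
\]
If $t<1/2$, $X_0=L^2(\T)$ and $\|Ku\|_Y$ is equivalent to $\|u\|_{H^{-t}}$, this is the minimax rate.
\end{cor}

\begin{proof}
We have $\|Pu\|\le h^{-t}\|Ku\|_Y$ on $X_0$. Define $BKu=Pu$, and extend $B$ by continuity and by zero on $(KX_0)^\perp$. Since $\delta h^{-t}=\eps$, we get $Bg=P\ud+\eps\eta$ with $\eta$ admissible. Now apply Theorem \ref{thm:main} and Lemma \ref{lem:assouad}.
\end{proof}

\begin{rem}[Tomography]
Let $X_0$ consist of the functions supported in a fixed closed disc inside the open unit square. By the Fourier slice theorem, a multiple of the Radon transform satisfies the assumption with $t=1/2$, and $B$ plays the role of a filtered backprojection. The error is $O(\delta^{4/5})$. This is the exponent obtained with curvelets in \cite{CD02}, here without a logarithmic loss. We make no claim for the unpreconditioned discrepancy $\|Ku-g\|_Y^2$.
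\end{rem}

\section{Necessity of the curvature branch}\label{sec:tgv}

We now delete the term $\|\dv\sigma\|_\M$ from \eqref{eq:tgc} and show that no choice of the remaining weights compensates for it. A small bias forces a small first order weight, and the edges then follow the noise.

\begin{teo}\label{thm:tgv}
For all $\lambda_0,\lambda_1>0$, the functional $R(u)=\min_w\lambda_1\|Du-w\|_\M+\lambda_0\|\sg w\|_\M$ satisfies $\Risk_\eps(R,\F)\ge c\,\eps^{12/11}$.
\end{teo}

\begin{proof}
Let $\rho$ be the risk. We may assume $ch\le\rho\le\eps^{12/11}$. By \eqref{eq:trunc} and nonexpansiveness, $\|\prox_R(u)-u\|^2\le C\rho$ for all $u\in\F$. For smooth $U$, integration by parts gives
\begin{equation}\label{eq:dual}
R(z)\ge\min\Big\{\frac{\lambda_1}{\|\nabla U\|_\infty},\frac{\lambda_0}{2\|U\|_\infty}\Big\}\,|\langle\Delta U,z\rangle| .
\end{equation}

\smallskip\noindent\emph{Step 1: Bounds on the weights.}
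Let $\ud=\one_{\{0<x_2<1/2\}}$. For $r\le1$ choose $U=U(x_2)$ with $U'(0)=1=-U'(\frac12)$, $|U'|\le1$, $|U|\le r/2$ and $\|U''\|\le Cr^{-1/2}$. Then
\begin{equation}\label{eq:stripe}
R(z)\ge\min\{\lambda_1,\lambda_0/r\}\,\big(2-Cr^{-1/2}\|z-\ud\|\big).
\end{equation}
Let $p=\ud-\prox_R(\ud)$. Taking $r=C_1\rho$ with $C_1$ large and using \eqref{eq:vihom}, we find
\[
\lambda_*:=\min\{\lambda_1,\lambda_0/(C_1\rho)\}\le R(\prox_R(\ud))\le\langle p,\ud\rangle\le C\sqrt\rho .
\]
The mollification $u_r$ of $\ud$ at scale $r\le1$ has $\|\ud-u_r\|^2\le Cr$ and $R(u_r)\le C_2\lambda_0/r$. So \eqref{eq:vihom} also gives $\lambda_*\le C\sqrt{\rho r}+C_2\lambda_0/r$. We use this with $r=2C_2\lambda_0/\lambda_*$ if that number is at most $1$. In either case, $\lambda_*^2\le C\rho\min\{1,\lambda_0/\lambda_*\}$. Depending on which term defines $\lambda_*$, one of the following holds:
\[
\text{(a)}\quad\lambda_0\le C\rho^2,\qquad\qquad\text{(b)}\quad\lambda_1^2\le C\rho\,r_1,\ \text{ where }r_1=\min\{1,\lambda_0/\lambda_1\}.
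\]
Next let $U=\cos(2\pi kx_2)$ and $u=k^{-2}U\in\F$. Take $k=\lfloor c\rho^{-1/4}\rfloor$ with $c$ so small that $\|\prox_R(u)-u\|\le\|u\|/2$. By \eqref{eq:dual} and \eqref{eq:vihom},
\[
\min\{\lambda_1/k,\lambda_0\}\le CR(\prox_R(u))\le C\sqrt\rho\,k^{-2}\le C\rho .
\]
Thus $\lambda_1\le C\rho^{3/4}$ or $\lambda_0\le C\rho$. In case (b), both alternatives imply $\lambda_1\le C\rho^{2/3}$.

\smallskip\noindent\emph{Step 2: Noise along the edge.}
Let $H=M\rho$, with a large constant $M$ to be fixed, and $\ell=1/\lceil H/\eps^2\rceil$. For small $\eps$ we have $\eps^2/2\le H\ell\le\eps^2$ and $H\le\ell$. Fix $\zeta\in C_c^\infty((0,1))$ with $0\le\zeta\le1$ and $\int\zeta=1/2$, and define the disjoint sets
\begin{equation}\label{eq:slivers}
S_i=\{0<x_2<H\zeta(x_1/\ell-i)\},\qquad0\le i<1/\ell .
\end{equation}
They have area $H\ell/2$ and perimeter at most $C\ell$. With independent standard Gaussians $G_i$, put
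\[
f=\ud-\sum_iG_i\one_{S_i},\qquad z=\ud-\sum_{i:\,G_i>0}\one_{S_i},\qquad u^*=\prox_R(f).
\]
The noise $P(f-\ud)/\eps$ is admissible, and $\E\|f-Pf\|^2\le Ch$ by \eqref{eq:trunc}. Hence $\E\|u^*-\ud\|^2\le C\rho$. Moreover, $\E\langle f-\ud,z-\ud\rangle\ge cH$, while $\E\|f-\ud\|^2$ and $\|z-\ud\|^2$ are at most $H$. For any $z'$ with $\|z'-z\|^2\le C\rho$, inequality \eqref{eq:vi} now gives
\begin{equation}\label{eq:wiggle}
cH-C\sqrt{H\rho}\le\E\big(R(z')-R(u^*)\big),
\end{equation}
with constants independent of $M$.

In case (a), let $z'$ be the mollification of $z$ at scale $\rho$. Then $R(z')\le C\lambda_0/\rho\le C\rho$, which contradicts \eqref{eq:wiggle} for large $M$. In case (b), let $z'=z$. This is the indicator of a set of perimeter at most $2+CH^2/\ell^2$, so $R(z)\le\lambda_1(2+CH^2/\ell^2)$. By \eqref{eq:stripe} with $r=r_1$, we have $\E R(u^*)\ge2\lambda_1-C\rho$. For large $M$, \eqref{eq:wiggle} yields $H\le C\lambda_1H^4/\eps^4$. Since $\lambda_1\le C\rho^{2/3}$, this means $\eps^4\le C\rho^{11/3}$.
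\end{proof}

\section{The width required for overlays}\label{sec:width}

In an overlay, two edges may run side by side and enclose a thin stripe. We show in this section that this possibility alone rules out every graph of bounded width.

\subsection{A lower bound for all graphs}

A regularizer that preserves thin stripes of all directions must be small on them. By convexity and translation invariance, it is then small on plane waves. With few channels, a random sum of waves produces cancellation in each channel, so the regularizer is also small on noise and cannot remove it. We need the following form of Jensen's inequality.

\begin{lemma}\label{lem:jensen}
Let $F$ be a potential, and consider finitely many $v_i\in\M(\T,\R^n)$ with $\int F(v_i)\le\delta$ and $p_i\in C(\T)$. Suppose that $F$ is positively one-homogeneous and all $p_i\ge0$, or that $F$ is even and $\sum_i\|p_i\|_{L^1}\le1$. Then
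\[
F\Big(\sum_i\int p_i\,\mathrm dv_i\Big)\le\delta\sum_i\|p_i\|_\infty .
\]
\end{lemma}

\begin{proof}
We have $F^*\ge F^*(0)=0$. Let $F^*(\zeta)<\infty$, and test the definition of $\int F(v_i)$ with $\varphi=\zeta p_i/\|p_i\|_\infty$. In both cases, convexity of $F^*$ gives $\zeta\cdot\int p_i\,\mathrm dv_i\le\delta\|p_i\|_\infty+\|p_i\|_{L^1}F^*(\zeta)$. In the first case $F^*(\zeta)=0$. Sum over $i$ and use $F=F^{**}$.
\end{proof}

\begin{teo}[Lower bound in terms of the width]\label{thm:lower}
Let $R$ have width at most $n$, with potential $F$.
\begin{enumerate}
\item[i)] If $F$ is positively one-homogeneous, then $\Risk_\eps(R,\F^2)\ge c\,\eps\,(nL)^{-1/2}$.
\item[ii)] If $F$ is even, then $\Risk_\eps(R,\F^2)\ge c\,\eps\,(nL)^{-3/2}$.
\end{enumerate}
The constant and the range of $\eps$ do not depend on $n$, $F$ or $\mathcal V$.
\end{teo}

\begin{proof}
Let $\rho\ge ch$ be the risk. With a large constant $M$, put $\delta=M\rho$ in case i) and $\delta=MnL\rho$ in case ii). We have to show that $\delta\ge c\eps/\sqrt{nL}$, so we may assume $\delta\le\eps$. Then $k=1/(16\delta)$ is large, and $k\le1/h$ if $M$ is large.

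\smallskip\noindent\emph{Step 1: Stripes.}
Fix $g\in C_c^\infty(B(0,\frac1{16}))$ with $0\le g\le1$ and $g=1$ near $0$. For a unit vector $\nu$ let
\[
u_\nu=\tfrac12g\,\one_{\{0<x\cdot\nu<\delta\}} .
\]
We have $u_\nu=\frac12(g\one_E-g\one_{E+\delta\nu})\in\F^2$, where $E$ is a smooth convex set that agrees with $\{x\cdot\nu>0\}$ on $B(0,\frac18)$. Hence $z_\nu=\prox_R(Pu_\nu)$ satisfies $\|z_\nu-u_\nu\|^2\le\rho$ and $\|z_\nu\|\le\|u_\nu\|\le\sqrt\delta$. Comparison with $0$ gives $R(z_\nu)\le\frac12\|u_\nu\|^2<\delta$. Choose $v_\nu$ with
\[
(z_\nu,v_\nu)\in\mathcal V,\qquad\int F(v_\nu)\le\delta .
\]
Consider the tube $\{\xi\in\Z^2\mid|\xi|\le k,\ |\xi\cdot\nu^\perp|\le1\}$. For $\xi$ in this tube, $|\xi\cdot x|\le1/8$ on the support of $u_\nu$. So $|\hat u_\nu(\xi)|\ge2c_0\delta$ for a constant $c_0>0$. By Parseval's identity, $|\hat z_\nu(\xi)|\ge c_0\delta$ for all but $\rho/(c_0\delta)^2$ points of the tube.

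The tubes of $Ck$ directions cover all $|\xi|\le k$, and together they contain at most $Ck\rho/\delta^2\le Ck^2/M$ exceptional points. For large $M$, we thus find a set $\Xi$ of at least $ck^2$ frequencies $|\xi|\le k$, with $\Xi\cap-\Xi=\emptyset$, and for each of them one of these directions $\nu(\xi)$, such that
\[
|\hat z_{\nu(\xi)}(\xi)|\ge c_0\delta\qquad(\xi\in\Xi).
\]

\smallskip\noindent\emph{Step 2: Synthesis of noise.}
Let $Y_\xi$ be the span of $\cos(2\pi\xi\cdot x)$ and $\sin(2\pi\xi\cdot x)$, and let $Y=\bigoplus_{\xi\in\Xi}Y_\xi$. For $\eta=\sum_\xi\eta_\xi\in Y$ there are unique $\kappa_\xi\in Y_\xi$ with $\kappa_\xi*z_{\nu(\xi)}=\eta_\xi$. They satisfy $\|\kappa_\xi\|_\infty\le C\|\eta_\xi\|/\delta$. With $v_\eta=\sum_\xi\kappa_\xi*v_{\nu(\xi)}$, we have $(\eta,v_\eta)\in\mathcal V$.

The map $\mathsf A:Y\to\R^n$, $\mathsf A\eta=v_\eta(0)$, is linear, and $v_\eta(x)=\mathsf A\,\eta(\cdot+x)$. Let $\Pi$ be the orthogonal projection of $Y$ onto $(\ker\mathsf A)^\perp$. Its rank is at most $n$, and this is the only place where the width enters. Put $\eta^x=\Pi\,\eta(\cdot+x)$. Since $v_\eta(x)=\mathsf A\eta^x$,
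\begin{equation}\label{eq:state}
v_\eta(x)=\sum_{\xi\in\Xi}\int p^x_\xi\,\mathrm dv_{\nu(\xi)},\qquad p_\xi^x\in Y_\xi,\qquad\|p_\xi^x\|_\infty\le\pi_\xi:=\frac C\delta\sup_{x'}\|\eta^{x'}_\xi\| .
\end{equation}
Now let $\eta$ be standard Gaussian in $Y$, which is an admissible noise, and let $u^*=\prox_R(\eps\eta)$. The numbers $\E\|\eta_\xi^x\|^2$ do not depend on $x$, and their sum is the rank of $\Pi$. As $x\mapsto\eta^x_\xi$ is a trigonometric polynomial of degree at most $k$, Lemma \ref{lem:gauss} gives $\E\sum_\xi\pi_\xi^2\le CnL/\delta^2$. Also $\E\|u^*\|^2\le\rho$, because $0\in\F^2$. Each of the following inequalities therefore fails with probability at most $1/4$, and we fix a realization for which all three hold:
\[
\|\eta\|\ge ck,\qquad\|u^*\|^2\le4\rho,\qquad\sum_\xi\pi_\xi^2\le CnL/\delta^2 .
\]
In particular, $\delta\sum_\xi\pi_\xi\le Ck\sqrt{nL}$.

\smallskip\noindent\emph{Step 3: Conclusion.}
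We claim that
\begin{equation}\label{eq:final}
\tfrac34\eps\|\eta\|^2\le\|u^*\|\,\|\eta\|+Ck\sqrt{nL}.
\end{equation}
Dividing by $\|\eta\|$ then gives $\eps k\le C\sqrt{nL}$, which is the assertion.

In case i), add the constant $\pi_\xi$ to each kernel $\kappa_\xi$. This produces an element of $\mathcal V$ whose first component is $\eta+z_0$, with a constant $z_0$ satisfying $|z_0|\le\sqrt\delta\sum_\xi\pi_\xi$. Its second component is given by \eqref{eq:state} with the nonnegative functions $p_\xi^x+\pi_\xi$. Lemma \ref{lem:jensen}, applied at every $x$, gives $R(\eta+z_0)\le2\delta\sum_\xi\pi_\xi$. As $\eta$ has mean zero, \eqref{eq:vihom} yields
\[
\eps\|\eta\|^2\le\|u^*\|\,\|\eta\|+\big(\|u^*\|\sqrt\delta+2\delta\big)\sum_\xi\pi_\xi .
\]
Since $\|u^*\|\le2\sqrt\delta$, this implies \eqref{eq:final}.

In case ii), group the terms of \eqref{eq:state} by direction, $p_\nu^x=\sum_{\nu(\xi)=\nu}p_\xi^x$. There are at most $Ck$ directions, so orthogonality gives
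\[
\sum_\nu\|p_\nu^x\|_{L^1}\le C\sqrt k\Big(\sum_\xi\pi_\xi^2\Big)^{1/2}\le\frac{C\sqrt{knL}}\delta=:\frac1\vartheta .
\]
Lemma \ref{lem:jensen} gives $R(\vartheta\eta)\le\vartheta\delta\sum_\xi\pi_\xi\le C\vartheta k\sqrt{nL}$. Furthermore, $\|\vartheta\eta\|\ge c\sqrt{\delta/(nL)}=c\sqrt{M\rho}\ge4\|u^*\|$ for large $M$. By \eqref{eq:vi},
\[
R(\vartheta\eta)\ge\langle\eps\eta-u^*,\vartheta\eta-u^*\rangle\ge\tfrac34\eps\vartheta\|\eta\|^2-\vartheta\|u^*\|\,\|\eta\|,
\]
and \eqref{eq:final} follows again.
\end{proof}

\subsection{A matching upper bound}

Together with the minimax bound $c\,\eps^{4/3}$, the next result shows that Theorem \ref{thm:lower} i) is sharp up to logarithms.

\begin{teo}\label{thm:upper}
For every $n\ge CL$ there is a one-homogeneous regularization graph functional $R$ of width at most $n$ with
\[
\Risk_\eps(R,\F^2)\le CL^7\max\{\eps n^{-1/2},\eps^{4/3}\}.
\]
\end{teo}

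\begin{proof}
Let $1\le N\le\eps^{-2/3}$ be an integer, so that $\eps^2N\le h\le\eps/\sqrt N$. It suffices to construct $R$ with width at most $CNL$ and risk at most $CL^6\eps/\sqrt N$.

\smallskip\noindent\emph{Step 1: The filters.}
For each power of two $k\in[1,2/h]$, take $\lceil\min\{N,k/N\}\rceil$ equally spaced directions $\pm\omega$, and let $\theta=\theta_k$ be the reciprocal of their number. Let $\phi=\phi_{k,\omega}$ be real, even filters whose symbols are products of a radial and an angular Meyer window as in \cite{CD04}, with no angular window if $\theta=1$. The symbol $\hat\phi$ is supported where $k/2\le|\xi|\le2k$ and $\xi$ makes an angle of at most $\pi\theta$ with $\pm\omega$. Moreover, $\sum_{k,\omega}|\hat\phi|^2\le1$, with equality for $1\le|\xi|\le1/h$. We take the windows in the Gevrey class of order two, and set
\[
R(u)=\sum_{k,\omega}\lambda_k\|\phi_{k,\omega}*u\|_{L^1},\qquad\lambda_k=C_0\,\eps k\sqrt{L\theta_k}.
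\]
The width is at most $CNL$. Restricting $R$ to frequencies $|\xi|\le4/h$ does not change $\prox_R$ on $V_h$ and makes $R$ the functional of a graph with one edge.

The variance of $\phi*\eta(x)$ is at most $Ck^2\theta$. For large $C_0$, Lemma \ref{lem:gauss} shows that $\eps\|\phi*\eta\|_\infty\le\lambda_k$ for all filters, outside an event of probability $\eps^{10}$ that we discard by Remark \ref{rem:rare}. Let $e=u^*-\ud$. We compare the energies of $u^*$ and $\ud$, expand $\langle\eta,e\rangle$ in the filters, and use $|x|+|y|-|x+y|\le2\min\{|x|,|y|\}$:
\[
\tfrac12\|e\|^2\le\big(C\sqrt h+\eps|\hat\eta(0)|\big)\|e\|+2\sum_{k,\omega}\lambda_k\int\min\{|\phi*e|,|\phi*\ud|\}\,\mathrm dx .
\]
Since $2\lambda\min\{x,y\}\le x^2/8+8\min\{\lambda^2,\lambda y\}$ and $\sum\|\phi*e\|^2\le\|e\|^2$, the mean squared error is at most $Ch+C\sum_k\Sigma_k$, where
\[
\Sigma_k=\sum_\omega\int\min\{\lambda_k^2,\lambda_k|\phi*\ud|\}\,\mathrm dx .
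\]
This expression is subadditive in $\phi*\ud$. It remains to prove $\Sigma_k\le CL^5\eps/\sqrt N$ for $\ud\in\F$. For $k\le\sqrt N$ this follows from $\Sigma_k\le\lambda_k^2$, so let $k>\sqrt N$.

\smallskip\noindent\emph{Step 2: Splitting the gradient.}
We have $\phi*\ud=\Phi*D\ud$, with the scalar product understood, where $\hat\Phi=\hat\phi\,\xi/(2\pi\mathrm i|\xi|^2)$. In the variables $(\xi\cdot\omega/k,\ \xi\cdot\omega^\perp/(k\theta))$, the symbols $k\hat\Phi$ have uniformly bounded supports and uniform Gevrey bounds. Thus $\Phi$ is the periodization of a function bounded by
\begin{equation}\label{eq:kernel}
Ck\theta\exp\big(-c\,(k|x\cdot\omega|+k\theta|x\cdot\omega^\perp|)^{1/2}\big).
\end{equation}
In particular, $\|\Phi\|_{L^1}\le C/k$. Repeating this argument gives $\|\Phi*w^\dagger\|_{L^1}\le Ck^{-2}\|Dw^\dagger\|_\M$.

Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[-10,10]$ and supported in $[-20,20]$. With $\tau$ the tangent of the edge, split $\mu^\dagger=\mu_\omega+\mu_\omega'$, where $\mu_\omega=\chi(\tau\cdot\omega/\theta)\mu^\dagger$.

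\smallskip\noindent\emph{Step 3: Misaligned parts.}
On the support of $\mu'_\omega$ we have $\alpha:=|\tau\cdot\omega|\ge10\theta$, so $|\xi\cdot\tau|\ge ck\alpha$ on the support of $\hat\phi$. Let $\Phi^\tau$ have the symbol $\hat\Phi/(2\pi\mathrm i\,\xi\cdot\tau)$. By the same rescaling, $\|\Phi^\tau\|_{L^1}\le Ck^{-2}\alpha^{-1}$, and the derivative of $\Phi^\tau$ with respect to the angle of $\tau$ has $L^1$ norm at most $Ck^{-2}\alpha^{-2}$. Along an edge $\gamma(s)$, parametrized by arclength,
\[
\Phi(x-\gamma(s))=-\frac{\mathrm d}{\mathrm ds}\big[\Phi^{\tau(s)}(x-\gamma(s))\big]+\big(\partial_s\Phi^{\tau(s)}\big)(x-\gamma(s)).
\]
We integrate by parts in $s$. The derivative of the cutoff is at most $C/\alpha$, so
\[
\|\Phi*\mu'_\omega\|_{L^1}\le Ck^{-2}\sum_j\int_{\Gamma_j\cap\{\alpha\ge10\theta\}}\alpha^{-2}\,(\mathrm ds+|\mathrm dq_j|).
\]
For fixed $\tau$, the sum of $\alpha^{-2}$ over the directions with $\alpha\ge10\theta$ is at most $C\theta^{-2}$. Hence $w^\dagger$ and the $\mu_\omega'$ contribute to $\Sigma_k$ at most
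\[
C\lambda_k(k\theta)^{-2}\le C\eps\sqrt L\,k^{-1}\theta^{-3/2}\le C\eps\sqrt{L/N}.
\]
The last inequality holds because $\theta$ is comparable to $1$, $N/k$ and $1/N$ in the ranges $\sqrt N<k\le N$, $N\le k\le N^2$ and $k\ge N^2$, respectively.

\smallskip\noindent\emph{Step 4: Aligned parts.}
We have $\sum_\omega\|\mu_\omega\|_\M\le C$. For $k\ge N^2$, the $\mu_\omega$ therefore contribute at most $C\lambda_k/k\le C\eps\sqrt{L/N}$.

For $k<N^2$, cut the edges into at most $Ck\theta\le CN$ arcs of length at most $1/(k\theta)\le C\theta$. Each arc carries $\mu_\omega$ for at most $C$ directions $\omega$. For these, it lies in a rectangle with side $C/k$ along $\omega$ and side $C/(k\theta)$ along $\omega^\perp$. Dilate each rectangle by the factor $CL^2$. Outside the dilated rectangles belonging to $\omega$, \eqref{eq:kernel} gives $|\Phi*\mu_\omega|\le\eps^{10}$. Their total area, over all $\omega$, is at most $CNL^4/(k^2\theta)$. The contribution is thus at most $CL^5\eps^2N\le CL^5\eps/\sqrt N$.
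\end{proof}

\begin{rem}[Consequences for learning a graph]
Theorems \ref{thm:tgv} and \ref{thm:lower} hold uniformly in all parameters. They therefore apply to the outcome of the bilevel scheme of \cite{BCH}, and to learned filters and potentials within the stated classes, however much training data is used. On $\F$, attaching a shearlet branch to $\TGC$ cannot improve the order of the worst-case error. On $\F^2$, a one-homogeneous graph can reach that order only with at least $c\,\eps^{-2/3}/L$ channels.
\end{rem}

\section{Conclusions}

Two angular moments of the gradient, with a penalty on the divergence of the second one, suffice for a convex and local regularizer to be minimax optimal on cartoon images. Large directional filter banks become necessary when edges may run close to each other, and $n$ channels then improve the error by the factor $\sqrt n$, up to logarithms, until the minimax rate is reached.

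We have not studied discretizations of $\TGC$ or its numerical performance. Images in higher dimensions, edges smoother than $C^2$, and lower bounds that use white noise of a single level only are not covered by our results.

\appendix
\section{Appendix}

We collect the auxiliary estimates used above.

\begin{lemma}\label{lem:bd}
For $w\in\BD(\T)$ and $0<r\le c$, we have $\int_{\{|b_j|\le r\}}|w|\,\mathrm dx\le Cr(\|w\|_{L^1}+\|\sg w\|_\M)$.
\end{lemma}

\begin{proof}
By mollification and a partition of unity, we may assume that $w$ is smooth and supported in a disc on which $d_i\cdot\nabla b_j\ge1/2$ for two orthonormal vectors $d_1,d_2$. Within this disc, a line of direction $d_i$ meets $\{|b_j|\le r\}$ in length at most $4r$. On that line, $|w\cdot d_i|$ is bounded by the integral of $|\partial_{d_i}(w\cdot d_i)|=|d_i^T\sg w\,d_i|$. Now integrate over the lines.
\end{proof}

\begin{lemma}\label{lem:thin}
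Let $0\le t<1/2$, and let $g$ vanish outside a set $S$ with $|S\cap B(x,\varrho)|\le r\varrho$ for all $x$ and $\varrho$. Then $\|g\|_{H^{-t}}\le C_tr^t\|g\|$. In particular, for admissible $\eta$, the standard deviation of $\langle\eta,g\rangle$ is at most $\|Pg\|\le C_t(r/h)^t\|g\|$.
\end{lemma}

\begin{proof}
For $t>0$, the kernel of $(1-\Delta)^{-t}$ is bounded by $C_t|x|^{2t-2}$. The integral of any of its translates over $S$ is at most $C_t\sum_{\varrho\text{ dyadic}}\varrho^{2t-2}\min\{\varrho^2,r\varrho\}\le C_tr^{2t}$. Apply Schur's test.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $G_1,\dots,G_M$ be centered Gaussian variables with standard deviation at most $v$. For $\vartheta\ge0$,
\[
\E\sup\Big\{\sum_ic_iG_i\ \Big|\ |c|_1\le R_1,\ |c|_2\le R_2\Big\}\le v\big(\vartheta R_1+R_2\sqrt M\exp(-\vartheta^2/4)\big).
\]
If $G$ is a centered Gaussian trigonometric polynomial of degree at most $k\ge2$ with pointwise standard deviation at most $v$, then $\mathbb P(\|G\|_\infty>2\vartheta v)\le Ck^2\exp(-\vartheta^2/2)$ and $\E\|G\|_\infty^2\le Cv^2\log k$.
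\end{lemma}

\begin{proof}
The supremum is at most $v\vartheta R_1+R_2(\sum_i(|G_i|-v\vartheta)_+^2)^{1/2}$, and $\E(|G_i|-v\vartheta)_+^2\le v^2\exp(-\vartheta^2/2)$. By Bernstein's inequality, $\|G\|_\infty$ is at most twice the maximum of $|G|$ on a grid of $Ck^2$ points. A union bound gives the remaining claims.
\end{proof}

The last lemma is the classical minimax bound, compare \cite{KT,CD02}.

\begin{lemma}\label{lem:assouad}
Let $0\le t<1/2$ and $\|Ku\|_Y\le C_K\|u\|_{H^{-t}}$ on $L^2(\T)$. For small $\delta$, every estimator based on $K\ud+\delta W$ has worst-case mean squared error at least $c\,\delta^{4/(3+4t)}$ on $\F$, where $c$ depends on $t$ and $C_K$.
\end{lemma}

\begin{proof}
Use the sets \eqref{eq:slivers} with $1/\ell=\lceil\delta^{-2/(3+4t)}\rceil$ and $H=\ell^2$. The images $\one_{\{0<x_2<1/2\}}-\sum_i\iota_i\one_{S_i}$, $\iota_i\in\{0,1\}$, have edges of uniformly bounded curvature and belong to $\F$. By Lemma \ref{lem:thin}, $\|K\one_{S_i}\|_Y^2\le CH^{1+2t}\ell\le C\delta^2$. So changing one $\iota_i$ changes the law of the data by a bounded Kullback--Leibler divergence. Assouad's lemma \cite[Theorem 2.12]{Tsy} bounds the error from below by $c\sum_i|S_i|=cH/2$.
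\end{proof}

\small
\begin{thebibliography}{99}
\bibitem{All} W.~K. Allard. On the first variation of a varifold. \emph{Ann. of Math.}, 95:417--491, 1972.
\bibitem{AFP} L.~Ambrosio, N.~Fusco, and D.~Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.
\bibitem{BCH} K.~Bredies, M.~Carioni, and M.~Holler. Regularization graphs --- a unified framework for variational regularization of inverse problems. \emph{Inverse Problems}, 38:105006, 2022.
\bibitem{BH} K.~Bredies and M.~Holler. Regularization of linear inverse problems with total generalized variation. \emph{J. Inverse Ill-Posed Probl.}, 22:871--913, 2014.
\bibitem{BKP} K.~Bredies, K.~Kunisch, and T.~Pock. Total generalized variation. \emph{SIAM J. Imaging Sci.}, 3:492--526, 2010.
\bibitem{BPW13} K.~Bredies, T.~Pock, and B.~Wirth. Convex relaxation of a class of vertex penalizing functionals. \emph{J. Math. Imaging Vision}, 47:278--302, 2013.
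\bibitem{BPW15} K.~Bredies, T.~Pock, and B.~Wirth. A convex, lower semicontinuous approximation of Euler's elastica energy. \emph{SIAM J. Math. Anal.}, 47:566--613, 2015.
\bibitem{BO} M.~Burger and S.~Osher. Convergence rates of convex variational regularization. \emph{Inverse Problems}, 20:1411--1421, 2004.
\bibitem{CD02} E.~J. Cand\`es and D.~L. Donoho. Recovering edges in ill-posed inverse problems: optimality of curvelet frames. \emph{Ann. Statist.}, 30:784--842, 2002.
\bibitem{CD04} E.~J. Cand\`es and D.~L. Donoho. New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. \emph{Comm. Pure Appl. Math.}, 57:219--266, 2004.
\bibitem{CDPP} A.~Chambolle, V.~Duval, G.~Peyr\'e, and C.~Poon. Geometric properties of solutions to the total variation denoising problem. \emph{Inverse Problems}, 33:015002, 2017.
\bibitem{CP} A.~Chambolle and T.~Pock. Total roto-translational variation. \emph{Numer. Math.}, 142:611--666, 2019.
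\bibitem{CG} S.~Chatterjee and S.~Goswami. New risk bounds for 2D total variation denoising. \emph{IEEE Trans. Inform. Theory}, 67:4060--4091, 2021.
\bibitem{AM} M.~del \'Alamo and A.~Munk. Total variation multiscale estimators for linear inverse problems. \emph{Inf. Inference}, 9:961--986, 2020.
\bibitem{Don} D.~L. Donoho. Wedgelets: nearly minimax estimation of edges. \emph{Ann. Statist.}, 27:859--897, 1999.
\bibitem{GL} K.~Guo and D.~Labate. Optimally sparse multidimensional representation using shearlets. \emph{SIAM J. Math. Anal.}, 39:298--318, 2007.
\bibitem{HR} J.-C. H\"utter and P.~Rigollet. Optimal rates for total variation denoising. In \emph{Conference on Learning Theory}, 2016.
\bibitem{KT} A.~P. Korostelev and A.~B. Tsybakov. \emph{Minimax Theory of Image Reconstruction}. Springer, 1993.
\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
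\bibitem{ROF} L.~I. Rudin, S.~Osher, and E.~Fatemi. Nonlinear total variation based noise removal algorithms. \emph{Physica D}, 60:259--268, 1992.
\bibitem{Tem} R.~Temam. \emph{Mathematical Problems in Plasticity}. Gauthier-Villars, 1985.
\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{Zh} T.~Zhang. Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising. arXiv:2611.40270, 2026.
\end{thebibliography}

\end{document}
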